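# A Short Proof of the Solution to s-Rectangular $L_p$ Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Levy, Wang and Mannor showed that the optimal Bellman operator of an `s`-rectangular $L_p$ robust Markov Decision Process (MDP) is the least root of a scalar equation, and that the optimal policy weights actions by a power of their advantage. We give a short proof from Hölder's inequality and rescaling. It uses no Lagrange multipliers, derivatives or minimax theorem, and it derives the equation for all $1\le p\le\infty$ at once. The optimal policy and the time complexity bounds follow quickly.

## 1 Introduction

A policy that is optimal for one MDP can perform poorly on a nearby one. Robust MDPs therefore score a policy by its worst return over a set of models [4, 5]. Dynamic programming still applies when this set is `s`-rectangular, that is, a product over states. However, each Bellman update becomes a max-min problem, and an optimal policy may have to randomize [6].

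Kumar, Levy, Wang and Mannor [1] (see also [2, 3]) solved this max-min problem for $L_p$ balls. Their main theorem says that the updated value at a state is the least $x$ with
$$\|(Q-x\mathbf 1)_+\|_p=\sigma,$$
where $Q$ lists the nominal Q-values and $\sigma$ is an explicit penalty. The proof in [1] solves two Karush–Kuhn–Tucker (KKT) systems, one for the worst kernel noise and one for the best policy (the "$L_p$ water pouring lemma"). Both computations differentiate a norm, so $p=1$ and $p=\infty$ need limits or separate arguments.

In this work, we prove the same theorem without either system. If the entries of $c$ sum to one, then any number $x$ equals $\langle c,x\mathbf 1\rangle$. An inequality $\langle c,b\rangle-x\le\sigma\|c\|$ can thus be written as $\langle c,b-x\mathbf 1\rangle\le\sigma\|c\|$. This form is invariant under positive scaling of $c$, so the normalization can be dropped, and what remains is a bound on a dual norm. We use this observation once over states and once over actions.

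Theorems 1–4 are numbered as in [1], and Theorem 3 is the main one. Its complete proof consists of Section 3.2 and Appendix A, together with the Hölder identities of Section 2.1.

**Related Work.** Anava and Levy [7] proved the case $p=2$ of the water pouring lemma, also by KKT conditions. Derman, Geist and Mannor [8] evaluated policies through dual norms, without requiring the noise to sum to zero. The lower bound in our proof of Theorem 2 follows their approach, and the rank-one noise that attains it appears in [9].

Ho, Petrik and Wiesemann [10, 11] compute robust Bellman updates by testing whether the value lies below a given level, and we use the same idea. Their method covers other uncertainty sets as well. It exchanges max and min and then solves a projection problem for each action. In our setting, that route would need the minimax theorem and an equivalent of Lemma 1, and it would still have to recover the policy.

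Two further ingredients have classical antecedents. For $1<p<\infty$, the value formula in the water pouring lemma is, up to normalization, the finite case of Föllmer and Schied's dual formula for shortfall risk with power loss [12]. They derive it from a general representation theorem. Lemma 1 is the standard dual formula for the distance to a subspace, and we prove it by Helly's interval argument [13], familiar from the Hahn–Banach theorem. None of these results is assumed below. Our contribution is the resulting short proof.

## 2 Preliminary

### 2.1 Notations

Fix $p,q\in[1,\infty]$ with $1/p+1/q=1$. We write $\mathbf 1$ for the all-ones vector, $y_+$ for the entrywise positive part of $y$, and $\Delta_{\mathcal A}$ for the probability simplex on $\mathcal A$. Norms and inner products of matrices are entrywise. The matrix $y\otimes z$ has entries $y(a)z(s')$, so $\|y\otimes z\|_p=\|y\|_p\|z\|_p$.

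We use Hölder's inequality in its sharp form,
$$\|y\|_p=\max\{\langle c,y\rangle:\ \|c\|_q\le1\},\tag{1}$$
which also holds with $p$ and $q$ exchanged. It implies
$$\|y_+\|_p=\max\{\langle c,y\rangle:\ \|c\|_q\le1,\ c\ge0\}.\tag{2}$$
Indeed, $\langle c,y\rangle\le\langle c,y_+\rangle$ for $c\ge0$. For equality, take a maximizer in (1) for $y_+$, replace its entries by their absolute values, and set them to zero where $y\le0$.

### 2.2 Robust Markov Decision Processes

The state set $\mathcal S$ and action set $\mathcal A$ have finite sizes $S$ and $A$, and $\gamma\in[0,1)$ is the discount factor. A policy $\pi$ assigns a distribution $\pi_s\in\Delta_{\mathcal A}$ to each state. Its discounted value function under kernel $P$ and reward $R$ is $v^\pi_{(P,R)}$.

For a compact `s`-rectangular set $\mathcal U$ of pairs $(P,R)$, the robust Bellman operators are
$$(\mathcal T^\pi_{\mathcal U}v)(s)=\min_{(P,R)\in\mathcal U}\sum_a\pi_s(a)\Big[R(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')\Big],\qquad (\mathcal T^*_{\mathcal U}v)(s)=\max_{\pi_s\in\Delta_{\mathcal A}}(\mathcal T^\pi_{\mathcal U}v)(s).$$

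Like [1], we take the basic facts of robust dynamic programming as background [4, 5, 6]. Both operators are $\gamma$-contractions in $\|\cdot\|_\infty$. Their unique fixed points are, respectively, $v^\pi_{\mathcal U}=\min_{(P,R)\in\mathcal U}v^\pi_{(P,R)}$ and $v^*_{\mathcal U}=\max_\pi v^\pi_{\mathcal U}$. A policy is *optimal* if $v^\pi_{\mathcal U}=v^*_{\mathcal U}$. Theorems 1–3 do not use these facts.

## 3 Method

Fix a nominal model $(P_0,R_0)$, a vector $v\in\mathbb R^{\mathcal S}$ and a state $s$. Define the nominal Q-values at $s$ and the $q$-variance of $v$ by
$$Q(a)=R_0(s,a)+\gamma\sum_{s'}P_0(s'|s,a)v(s'),\qquad \kappa_q(v)=\min_{\omega\in\mathbb R}\|v-\omega\mathbf 1\|_q .$$
The following lemma, proved in Appendix A, supplies the direction of the worst kernel noise.

**Lemma 1.** *There are $u\in\mathbb R^{\mathcal S}$ and $\omega\in\mathbb R$ such that*
$$\langle u,\mathbf 1\rangle=0,\qquad\|u\|_p\le1,\qquad\langle u,v\rangle=\|v-\omega\mathbf 1\|_q=\kappa_q(v).$$

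We fix such $u$ and $\omega$. All radii below are nonnegative. As in [1], the kernel radii are assumed small enough that every perturbed kernel is stochastic.

### 3.1 (Sa)-rectangular $L_p$ robust Markov Decision Processes

In the set $\mathcal U^{\mathtt{sa}}_p$, each pair $(s,a)$ is perturbed separately. The reward $R_0(s,a)$ moves by at most $\alpha_{s,a}$. The row $P_0(\cdot|s,a)$ moves by a zero-sum vector $n$ with $\|n\|_p\le\beta_{s,a}$.

**Theorem 1.** *Let $\tilde Q(a)=Q(a)-\alpha_{s,a}-\gamma\beta_{s,a}\kappa_q(v)$. Then*
$$(\mathcal T^\pi_{\mathcal U^{\mathtt{sa}}_p}v)(s)=\langle\pi_s,\tilde Q\rangle,\qquad(\mathcal T^*_{\mathcal U^{\mathtt{sa}}_p}v)(s)=\max_a\tilde Q(a).$$

*Proof.* We minimize for each action separately. The worst reward noise is $-\alpha_{s,a}$. The kernel noise satisfies $\langle n,v\rangle=\langle n,v-\omega\mathbf 1\rangle\ge-\beta_{s,a}\kappa_q(v)$, with equality at $n=-\beta_{s,a}u$. This proves the first formula, and maximizing over $\pi_s$ gives the second. ∎

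### 3.2 S-rectangular $L_p$ robust Markov Decision Processes

In the set $\mathcal U^{\mathtt s}_p$, states are perturbed separately, but the actions at a state share one budget. At $s$, the admissible models are
$$R(s,a)=R_0(s,a)+r(a),\qquad P(s'|s,a)=P_0(s'|s,a)+N(a,s'),$$
where $\|r\|_p\le\alpha_s$, $\|N\|_p\le\beta_s$, and each row $N(a,\cdot)$ sums to zero. Put
$$\sigma=\alpha_s+\gamma\beta_s\kappa_q(v).$$

**Theorem 2 (Policy evaluation).** *For every policy $\pi$,*
$$(\mathcal T^\pi_{\mathcal U^{\mathtt s}_p}v)(s)=\langle\pi_s,Q\rangle-\sigma\|\pi_s\|_q.$$

*Proof.* The noise adds $\langle r,\pi_s\rangle+\gamma\langle N,\pi_s\otimes v\rangle$ to the nominal value $\langle\pi_s,Q\rangle$. Since the rows of $N$ sum to zero, Hölder's inequality gives
$$\langle r,\pi_s\rangle\ge-\alpha_s\|\pi_s\|_q,\qquad \langle N,\pi_s\otimes v\rangle=\langle N,\pi_s\otimes(v-\omega\mathbf 1)\rangle\ge-\beta_s\|\pi_s\|_q\,\kappa_q(v).$$
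By (1), choose $e$ with $\|e\|_p\le1$ and $\langle e,\pi_s\rangle=\|\pi_s\|_q$. Then $r=-\alpha_se$ and $N=-\beta_s\,e\otimes u$ are admissible and attain both bounds. ∎

The main theorem follows by asking which numbers bound this expression for every policy.

**Theorem 3 (Policy improvement).** *For every $p\in[1,\infty]$, vector $v$ and state $s$, the value $\lambda=(\mathcal T^*_{\mathcal U^{\mathtt s}_p}v)(s)$ is the least solution $x$ of*
$$g(x):=\|(Q-x\mathbf 1)_+\|_p=\sigma.\tag{3}$$

*Proof.* For every real $x$,
$$\begin{aligned}
\lambda\le x
&\iff\langle\pi_s,Q-x\mathbf 1\rangle\le\sigma\|\pi_s\|_q\ \text{ for all }\pi_s\in\Delta_{\mathcal A}&&\text{(Theorem 2)}\\
&\iff\langle c,Q-x\mathbf 1\rangle\le\sigma\|c\|_q\ \text{ for all }c\ge0&&\text{(rescaling)}\\
&\iff g(x)\le\sigma&&\text{(by (2)).}
\end{aligned}\tag{4}$$
Thus $g(x)>\sigma$ for all $x<\lambda$, while $g(\lambda)\le\sigma$. Since $g$ is continuous, $g(\lambda)=\sigma$. ∎

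The penalty in Theorem 2 is nonnegative, and it equals $\sigma$ for a deterministic policy. Hence
$$\max_aQ(a)-\sigma\le\lambda\le\max_aQ(a).\tag{5}$$
Binary search on this interval, with the test (4), therefore locates $\lambda$. Table 1 lists exact formulas for three values of $p$, derived in Appendix B.

**Table 1: The optimal robust Bellman operator.** Here $Q_1\ge\dots\ge Q_A$ are the sorted Q-values, $m_j$ is the mean of the first $j$ of them, and $k=\max\{j:g(Q_j)\le\sigma\}$.

| $p$ | $\lambda$ |
|---|---|
| $1$ | $\max_j\,(m_j-\sigma/j)$ |
| $2$ | $m_k-\sqrt{\big(\sigma^2-\sum_{i\le k}(Q_i-m_k)^2\big)/k}$ |
| $\infty$ | $Q_1-\sigma$ |

## 4 Optimal Policies

Call $\pi_s$ *greedy* for $v$ if $(\mathcal T^\pi_{\mathcal U^{\mathtt s}_p}v)(s)=\lambda$, and let $D=Q-\lambda\mathbf 1$ be the vector of advantages. By Theorem 2, $\pi_s$ is greedy exactly when
$$\langle\pi_s,D\rangle=\sigma\|\pi_s\|_q.\tag{6}$$
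This condition is again invariant under positive scaling, so we can check it on unnormalized weights.

**Theorem 4 (Threshold policy).**

1. *Suppose $p=1$, or $1<p<\infty$ and $\sigma>0$. With the convention $0^0=1$, the distribution proportional to*
$$w(a)=\begin{cases}D(a)^{p-1}&\text{if }D(a)\ge0,\\0&\text{otherwise}\end{cases}$$
*is greedy. For $p>1$ it is the only greedy distribution.*
2. *If $p=\infty$ or $\sigma=0$, the greedy distributions are those supported on $\arg\max_aQ(a)$.*
3. *A policy is optimal if and only if it is greedy for $v=v^*_{\mathcal U^{\mathtt s}_p}$ at every state. For this $v$, we have $D(a)=Q(a)-v^*_{\mathcal U^{\mathtt s}_p}(s)$.*

*Proof.* For part 1, Theorem 3 gives $\langle w,D\rangle=\|D_+\|_p^p=\sigma^p$. Also $\|w\|_q=\sigma^{p-1}>0$. For $p>1$ this follows from $(p-1)q=p$. For $p=1$ it holds because $w$ is the indicator of a set that is nonempty by (5). So $w\ne0$ and $\langle w,D\rangle=\sigma\|w\|_q$, and normalizing gives (6).

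Conversely, a greedy $\pi_s$ satisfies
$$\sigma\|\pi_s\|_q=\langle\pi_s,D\rangle\le\langle\pi_s,D_+\rangle\le\|\pi_s\|_q\|D_+\|_p=\sigma\|\pi_s\|_q.$$
For $p>1$, equality in Hölder's inequality forces $\pi_s^q\propto D_+^p$, that is, $\pi_s\propto w$.

In part 2, the penalty $\sigma\|\pi_s\|_q$ is constant on the simplex, so being greedy means maximizing $\langle\pi_s,Q\rangle$.

For part 3, drop the subscript $\mathcal U^{\mathtt s}_p$. Since $v^\pi$ is the unique fixed point of $\mathcal T^\pi$, we have $v^\pi=v^*$ if and only if $\mathcal T^\pi v^*=v^*$. Both claims now follow from $v^*=\mathcal T^*v^*$. ∎

**Remark.** Part 2 covers the cases in which the power formula is undefined. For $p=\infty$, the best actions have advantage $\sigma$, so the condition "advantage $=0$" in Table 3 of [1] should read "advantage $=\sigma$" in that row.

## 5 Time complexity

We count arithmetic operations, comparisons and powers at unit cost. As in [1], we treat $\gamma$ and the bounds on rewards and radii as constants.

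**Theorem 5.** *For $0<\epsilon<1/2$, robust value iteration finds $v$ with $\|v-v^*_{\mathcal U}\|_\infty\le\epsilon$ at the cost shown in Table 2.*

**Table 2: Time complexity.**

| Uncertainty set | Total cost $O(\cdot)$ |
|---|---|
| $\mathcal U^{\mathtt{sa}}_1,\ \mathcal U^{\mathtt{sa}}_2,\ \mathcal U^{\mathtt{sa}}_\infty,\ \mathcal U^{\mathtt s}_\infty$ | $\log(1/\epsilon)\,S^2A$ |
| $\mathcal U^{\mathtt s}_1,\ \mathcal U^{\mathtt s}_2$ | $\log(1/\epsilon)\,(S^2A+SA\log A)$ |
| $\mathcal U^{\mathtt{sa}}_p$ | $\log(1/\epsilon)\,(S^2A+S\log(S/\epsilon))$ |
| $\mathcal U^{\mathtt s}_p$ | $\log(1/\epsilon)\,(S^2A+SA\log(1/\epsilon))$ |

The proof is in Appendix B. These are the bounds of [1], except that the last row has $SA\log(1/\epsilon)$ in place of $SA\log(A/\epsilon)$, because the test (4) needs no sorting.

## 6 Conclusion and future work

Both optimization problems behind the solution of `s`-rectangular $L_p$ robust MDPs reduce to Hölder's inequality once a normalization is scaled away. The argument depends on the noise ranging over a whole ball of zero-sum perturbations, as it does in [1]. For larger radii, nonnegativity of the kernel cuts this ball and Theorem 2 can fail. Algorithms for that regime are given in [10, 11], and it would be interesting to describe its optimal policies as directly.

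## Appendix A: $q$-variance and kernel noise

*Proof of Lemma 1.* Let $u$ maximize $\langle u,v\rangle$ over the compact set of zero-sum vectors with $\|u\|_p\le1$, and let $K\ge0$ be the maximum. By rescaling,
$$|\langle z,v\rangle|\le K\|z\|_p\quad\text{whenever }\langle z,\mathbf 1\rangle=0.\tag{7}$$
For every real $t$, we have $K=\langle u,v-t\mathbf 1\rangle\le\|v-t\mathbf 1\|_q$. So it suffices to find $\omega$ with $\|v-\omega\mathbf 1\|_q\le K$.

To each $c\in\mathbb R^{\mathcal S}$ with $\langle c,\mathbf 1\rangle=1$, attach the closed interval with center $\langle c,v\rangle$ and radius $K\|c\|_p$. Any two of these intervals meet, because (7) gives
$$|\langle c,v\rangle-\langle c',v\rangle|\le K\|c-c'\|_p\le K\|c\|_p+K\|c'\|_p.$$
Hence the supremum $\omega$ of their left endpoints lies in all of them. That is,
$$|\langle c,v-\omega\mathbf 1\rangle|\le K\|c\|_p$$
whenever $\langle c,\mathbf 1\rangle=1$. By rescaling, this holds whenever $\langle c,\mathbf 1\rangle\ne0$, and for $\langle c,\mathbf 1\rangle=0$ it is (7). So it holds for all $c$, and (1) gives $\|v-\omega\mathbf 1\|_q\le K$. ∎

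## Appendix B: Time complexity

### B.1 Exact evaluation

We derive Table 1 from (4).

For $p=\infty$, we have $g(x)=(Q_1-x)_+$, so $\lambda=Q_1-\sigma$.

For $p=1$, we have $g(x)=\max\{0,\max_j j(m_j-x)\}$. This is at most $\sigma$ exactly when $x\ge m_j-\sigma/j$ for every $j$.

For $p=2$, the index $k$ exists because $g(Q_1)=0$. By (4), $Q_i\ge\lambda$ exactly when $i\le k$. Equation (3) then reads
$$\sigma^2=\sum_{i\le k}(Q_i-\lambda)^2=\sum_{i\le k}(Q_i-m_k)^2+k(m_k-\lambda)^2,$$
and $\lambda\le Q_k\le m_k$ selects the root in the table.

After sorting, prefix sums of $Q_i$ and $Q_i^2$ give all the means $m_j$ and all the numbers $\sum_{i\le j}(Q_i-Q_j)^2$ in $O(A)$ operations. So, given $Q$ and $\sigma$, the value $\lambda$ costs $O(A+A\log A)$ for $p=1,2$ and $O(A)$ for $p=\infty$.

### B.2 Inexact value iteration

*Proof of Theorem 5.* Let $\delta=(1-\gamma)\epsilon/2$ and $v_0=0$. If $\|v_{n+1}-\mathcal T^*_{\mathcal U}v_n\|_\infty\le\delta$ for all $n$, contraction and induction give
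$$\|v_n-v^*_{\mathcal U}\|_\infty\le\gamma^n\|v^*_{\mathcal U}\|_\infty+\epsilon/2.$$
Rewards are bounded, so $\|v^*_{\mathcal U}\|_\infty=O(1)$. Hence the iterates stay bounded and $O(\log(1/\epsilon))$ iterations suffice. Each iteration has three steps.

*Penalties.* For $q=1,2,\infty$, a minimizing $\omega$ is a median, the mean and the midrange of $v$, respectively. So $\kappa_q(v)$ is found exactly in $O(S+S\log S)$ operations. For other $q$, bisect $[\min v,\max v]$ using the sign of the derivative of the convex function $\omega\mapsto\|v-\omega\mathbf 1\|_q^q$. An error $\eta$ in $\omega$ changes $\|v-\omega\mathbf 1\|_q$ by at most $S\eta$. Thus $O(S\log(S/\epsilon))$ operations give an estimate of $\kappa_q(v)$ that puts every penalty within $\delta/2$ of its true value. The estimated penalties are nonnegative and of size $O(S)$.

*Q-values.* Computing them at all states costs $O(S^2A)$.

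*Maximization.* For $\mathcal U^{\mathtt{sa}}_p$, Theorem 1 gives cost $O(A)$ per state. For $\mathcal U^{\mathtt s}_p$, replacing $\sigma$ by its estimate changes
$$\max_{\pi_s\in\Delta_{\mathcal A}}\big(\langle\pi_s,Q\rangle-\sigma\|\pi_s\|_q\big)$$
by at most $\delta/2$, since $\|\pi_s\|_q\le1$. Statements (4) and (5) hold for this maximum with any nonnegative number in place of $\sigma$. Binary search therefore finds it to within a further $\delta/2$ in $O(A\log(S/\epsilon))$ operations per state. Over all states, this is $O(S^2A+SA\log(1/\epsilon))$. For $p=1,2,\infty$, use Section B.1 instead.

Adding the three costs and multiplying by the number of iterations gives Table 2. ∎
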